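# Gravity Estimation without Attitude in GPS-denied Navigation: Minimax Rates at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid body with bounded speed and specific force carries a gyroscope, an accelerometer, and a sensor of the relative positions of at least three known non-collinear landmarks. The sensors are free of bias and corrupted by white noise. This paper determines, up to absolute constants, the smallest worst-case mean-square error with which a constant gravity vector can be estimated. The formula holds for all noise levels and landmark geometries, and for all horizons $T$ beyond an explicit time set by the speed bound. It is attained by a nine-state observer that forms no attitude estimate, needs only upper bounds on the noise covariances, and remains valid under feedback. The error decays as $1/T$ even when the attitude cannot be estimated appreciably better than by guessing. In contrast, observers that rotate a body-frame gravity estimate by a separately computed attitude have a positive worst-case error floor. Finally, for open-loop motion and non-coplanar landmarks, an unknown bounded gyroscope disturbance of any size changes the optimal rate to $T^{-2/3}$.

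## I. Introduction

A vehicle without GPS obtains its velocity by rotating the accelerometer output into the inertial frame, adding gravity, and correcting the result with landmarks. For noise-free sensors, stable designs on $\mathbb{SE}_2(3)$ include the invariant extended Kalman filter [2] and hybrid observers [3]. Unknown gravity has been treated by a deterministic observer [4] and by windowed optimization [5]. Hashim [1] posed the stochastic problem, in which gravity is unknown and the inertial measurement unit (IMU) has white noise of unknown time-varying covariance. The guarantee stated there is ultimate boundedness in mean square, for noise-free landmarks.

Boundedness leaves open whether a gravity estimate can converge under persistent noise, and how fast. Intrinsic Cramér–Rao bounds for attitude [6] and small-noise efficiency results for the extended Kalman filter [7] do not answer this. The difficulty is that gravity is a time average of attitude multiplied by acceleration, and neither factor can be estimated with vanishing error.

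This paper shows that, for unbiased sensors and beyond an explicit initial time, the minimax mean-square error is, up to absolute constants,

$$
\min\Big\{F^2,\frac NT\Big\},\qquad N=\sigma_a^2+(F^2+\sigma_a^2\sigma_\Omega^2)\,\min\{\rho_3,\ \rho_2(1+\rho_1\sigma_\Omega^2)\}. \tag{1}
$$

Here $F$ bounds gravity and the specific force, and $\sigma_\Omega,\sigma_a$ are the IMU noise levels. The numbers $\rho_1\le\rho_2\le\rho_3$ are the landmark noise intensity divided by the principal second moments of the landmark set. The contributions are:

1) an observer that attains (1), also for correlated noise and for motion that depends on past measurements (Theorem 1);
2) a matching lower bound, valid even when the covariances and the magnitude of gravity are known (Theorem 2);
3) an error floor, under landmark noise, for every observer with the separated structure of [1] (Theorem 3); and
4) the sharp rate $T^{-2/3}$ under a bounded gyroscope disturbance, for open-loop motion and non-coplanar landmarks (Theorem 4).

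Formula (1) separates geometries that are equally observable without noise. As the landmark noise level $\sigma_y$ grows, $N$ has order $\sigma_y^2$ for non-coplanar landmarks. It has order $\sigma_y^4$ for coplanar ones, and hence for any set of three.

Several ingredients come from earlier work. Filtering body-frame vectors with the gyroscope is standard [8], [9]. Estimation through invariants, with lower bounds by moment matching, comes from multi-reference alignment [10], [11], of which a Markov-dependent version is studied in [12]. Here the hidden rotation is a continuous path partly revealed by a gyroscope, and the signal-to-noise ratios of the sensors vary independently. Theorem 3 is a maximal-correlation argument in the spirit of [13]. Theorem 4 combines the sculling motion of strapdown navigation [14] with the random-sign priors used for bilinear functionals [15].

Section II formulates the problem. Section III presents the observer and Section IV proves its optimality. Sections V and VI treat separated observers and gyroscope disturbances. Section VII concludes.

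## II. Problem Formulation

### A. Preliminaries

The Euclidean norm is $|\cdot|$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The variance of a vector is the sum of the variances of its components. The standard basis is $e_1,e_2,e_3$, and $[x]_\times y=x\times y$. As in [1], $\|R\|_{\rm I}={\rm Tr}\{\mathbf I_3-R\}/4$. The letters $c,C$ denote positive absolute constants that may change between lines. The half-turns $H_j=\exp(\pi[e_j]_\times)$ form the group $\mathcal K=\{\mathbf I_3,H_1,H_2,H_3\}$.

Three known facts are used.

**(F1) Two-point bound** [16]. Let $\mathbb P_\pm$ be data laws, possibly mixtures, with gravity $g_\pm$ and $|g_+-g_-|=2\delta$. If ${\rm KL}(\mathbb P_+\|\mathbb P_-)\le1/2$, every estimator has mean-square error at least $\delta^2/2$ under one of them. This follows from $|\hat g-g_+|^2+|\hat g-g_-|^2\ge2\delta^2$ and Pinsker's inequality.

**(F2) Innovations formula** [17, Ch. 7]. Suppose that under each of $\mathbb P,\mathbb P'$ the data are a standard Brownian motion plus the integral of a bounded independent drift. Let $D_t,D_t'$ be the conditional means of the drift given the data up to $t$, regarded as functionals of the data. Then, on $[0,T]$,
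$$
{\rm KL}(\mathbb P\|\mathbb P')=\tfrac12\int_0^T\mathbb E_{\mathbb P}|D_t-D_t'|^2dt .
$$

**(F3) Poincaré inequality** [18, Thm. 2.1]. For a finite family $\zeta=(\zeta_i)$ of discrete variables, let $c_{ij}$ be the largest total-variation change in the law of $\zeta_i$ given the others that is caused by changing $\zeta_j$. If $\sum_jc_{ij}\le\kappa<1$ for every $i$, then every square-integrable $\Phi(\zeta)$ satisfies
$$
{\rm Var}\,\Phi\le(1-\kappa)^{-1}\sum_i\mathbb E\,{\rm Var}(\Phi\mid\zeta_j,\ j\ne i).
$$

### B. Measurements and Dynamics

The attitude $R\in\mathbb{SO}(3)$, position $P$ and velocity $V$ obey
$$
\dot R=R[\Omega]_\times,\qquad\dot P=V,\qquad\dot V=Ra+g, \tag{2}
$$
with $g\in\mathbb R^3$ constant and unknown. The integrated sensor outputs are
$$
d\Theta=\Omega\,dt+dW_\Omega,\quad dA=a\,dt+dW_a,\quad dy_i=R^\top(p_i-P)\,dt+dW_{y,i}. \tag{3}
$$

**Assumption 1.** The landmarks $p_1,\dots,p_n$ are fixed, known and not collinear.

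**Assumption 2.** The motion is progressively measurable, $\Omega$ has locally bounded paths, $|a|\le F$, $|g|\le F$ and $|V|\le\bar V$, where $F>0$ and $\bar V\ge0$.

**Assumption 3.** The noises $W_\Omega$, $W_a$ and $W_y=(W_{y,i})_{i\le n}$ are continuous martingales for the same filtration. Their quadratic variations have densities at most $\sigma_\Omega^2\mathbf I_3$, $\sigma_a^2\mathbf I_3$ and $\sigma_y^2\mathbf I_{3n}$, with $\sigma_\Omega,\sigma_a,\sigma_y>0$.

A *scenario* is a choice of gravity, motion and noise satisfying these assumptions. The covariances may be random and time-varying, the sensors may be correlated, and the motion may result from feedback. A scenario is *Gaussian* if the motion is deterministic and the noises are independent Brownian motions with covariances equal to the bounds.

### C. Error and Measurements Setup

The minimax error is
$$
\mathcal R(T)=\inf_{\hat g}\ \sup_{\rm scenarios}\mathbb E|\hat g-g|^2,
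$$
where $\hat g$ ranges over all measurable functions of the data on $[0,T]$.

Let $p_c$ and $\bar y$ be the averages of the $p_i$ and the $y_i$. Let $M=\sum_i(p_i-p_c)(p_i-p_c)^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$, where $\lambda_2>0$ by Assumption 1. Choose right-handed inertial axes in which $M={\rm diag}(\lambda_1,\lambda_2,\lambda_3)$. Set
$$
\rho_j=\sigma_y^2/\lambda_j\in(0,\infty],\qquad\rho_*=\min\{\rho_3,\rho_2(1+\rho_1\sigma_\Omega^2)\}.
$$
Note that $\rho_1\le\rho_2\le\rho_*$.

For $\lambda_j>0$, the signal $z_j=\lambda_j^{-1}\sum_i\langle p_i-p_c,e_j\rangle y_i$ satisfies
$$
dz_j=R^\top e_j\,dt+dW_j, \tag{4}
$$
where $W_j$ has covariance density at most $\rho_j\mathbf I_3$. The coefficient vectors defining $\bar y$ and the $z_j$ are mutually orthogonal in $\mathbb R^n$. In a Gaussian scenario these signals therefore have independent noises, and the rest of the landmark data is independent pure noise.

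All stochastic integrals are Itô integrals.

**Lemma 1.** Let $dS=R^\top s\,dt+dW$, where $s$ is progressively measurable with $\mathbb E|s|^2\le\mu^2$. Let $W$ be a continuous martingale whose covariance density $q$ satisfies $\mathbb E\,{\rm Tr}\{q\}\le\eta$. For $k\ge8\sigma_\Omega^2$, define
$$
d\xi=-d\Theta\times\xi+k(dS-\xi\,dt),\qquad\xi(0)=0,
$$
and $\alpha=R\xi$. Then:

1) $\mathbb E|\xi|^2\le m:=2\mu^2+4k\eta$ at all times.
2) If $k=8\sigma_\Omega^2+\mu^2/\eta$, then $m=6\mu^2+32\sigma_\Omega^2\eta$, and $\|\int_0^T(\alpha-s)dt\|_2\le5\sqrt{\eta T}$ whenever $kT\ge1$.
3) If $s(t)=o(t)$ almost surely, then $\alpha(T)$ and $\int_0^T(\alpha-s)dt$ are $o(T)$ almost surely.

*Proof.* Since $R$ has finite variation, the true angular velocity cancels exactly:
$$
d\alpha=k(s-\alpha)dt+d\mathcal M,\qquad d\mathcal M=R(\xi\times dW_\Omega+k\,dW). \tag{5}
$$
Whatever the correlation between the noises, the covariance density of $\mathcal M$ has trace at most $4\sigma_\Omega^2|\alpha|^2+2k^2{\rm Tr}\{q\}$. The drift of $|\alpha|^2$ is thus at most
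$$
-\tfrac k2|\alpha|^2+k|s|^2+2k^2{\rm Tr}\{q\}.
$$
Itô's formula for $e^{kt/2}|\alpha|^2$, localization and Fatou's lemma give 1). Consequently,
$$
\int_0^T(\alpha-s)dt=\frac{\mathcal M(T)-\alpha(T)}k,\qquad\mathbb E|\mathcal M(T)|^2\le(4\sigma_\Omega^2m+2k^2\eta)T. \tag{6}
$$

For the gain in 2), $m\le6k\eta$. Hence $\mathbb E|\mathcal M(T)/k|^2\le5\eta T$ and $\mathbb E|\alpha(T)/k|^2\le6\eta/k\le6\eta T$, which proves 2).

A martingale with bounded expected covariance density is $o(T)$ almost surely. Indeed, its integral against $(1+t)^{-1}$ converges, and Kronecker's lemma applies. Solving (5) gives
$$
\alpha(T)=\mathcal M(T)+\int_0^Tke^{-k(T-t)}\big(s(t)-\mathcal M(t)\big)dt=o(T),
$$
and 3) follows from (6). ∎

## III. Attitude-Free Stochastic Gravity Observer

The observer filters the specific force in the body frame and multiplies it by the current landmark increments:
$$
\begin{cases}
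d\xi_1=-d\Theta\times\xi_1+k_1(dA-\xi_1dt)\\
d\xi_2=-d\Theta\times\xi_2+k_2(\xi_1\times dz_1-\xi_2dt)\\
dG_1=\langle\xi_1,dz_1\rangle,\qquad dG_2=\langle\xi_1,dz_2\rangle\\
dG_3=\langle\xi_1,dz_3\rangle\ \text{ if }\rho_*=\rho_3,\qquad dG_3=\langle\xi_2,dz_2\rangle\ \text{ otherwise}\\
\hat g(T)=\Pi_F\big(-G(T)/T\big).
\end{cases} \tag{7}
$$
All nine states start at zero, and $\Pi_F$ is the projection onto the ball of radius $F$. The gains are
$$
k_1=8\sigma_\Omega^2+\frac{F^2}{3\sigma_a^2},\qquad k_2=8\sigma_\Omega^2+\frac1{2\rho_1}.
$$

**Theorem 1.** Under Assumptions 1–3, $\hat g(T)\to g$ almost surely, and for every $T>0$,
$$
\mathbb E|\hat g(T)-g|^2\le C\min\Big\{F^2,\ \frac NT+\frac{\bar V^2}{T^2}\Big\}.
$$

*Proof.* Write $f=Ra$ and $\alpha_i=R\xi_i$. Lemma 1 applies to $\xi_1$ with $s=f$, $\mu=F$ and $\eta=3\sigma_a^2$. It gives
$$
\mathbb E|\xi_1|^2\le m_1:=6F^2+96\sigma_a^2\sigma_\Omega^2.
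$$
By (4), $\xi_1\times dz_1=R^\top(\alpha_1\times e_1)dt+\xi_1\times dW_1$. The lemma therefore applies to $\xi_2$ with $s=\alpha_1\times e_1$, $\mu^2=m_1$ and $\eta=2\rho_1m_1$. It gives
$$
\mathbb E|\xi_2|^2\le m_2:=m_1(6+64\rho_1\sigma_\Omega^2).
$$

The squared error never exceeds $4F^2$. If $k_1T<1$, then $F^2<3\sigma_a^2/T$. If $k_2T<1$, then $F^2<2F^2\rho_1/T$. In either case $F^2\le3N/T$ and the bound holds. So assume $k_1T,k_2T\ge1$.

Lemma 1 yields
$$
\Big\|\int_0^T(\alpha_1-f)dt\Big\|_2\le5\sqrt{3\sigma_a^2T},\qquad
\Big\|\int_0^T(\alpha_2-\alpha_1\times e_1)dt\Big\|_2\le5\sqrt{2\rho_1m_1T}. \tag{8}
$$
The output increments are
$$
\langle\xi_1,dz_j\rangle=\langle\alpha_1,e_j\rangle dt+\langle\xi_1,dW_j\rangle,\qquad
\langle\xi_2,dz_2\rangle=\langle\alpha_2,e_2\rangle dt+\langle\xi_2,dW_2\rangle .
$$
Their martingale parts have variances at most $\rho_jm_1T$ and $\rho_2m_2T$. Those used in (7) are all at most $C\rho_*m_1T$.

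Since $\langle\alpha_1\times e_1,e_2\rangle=\langle\alpha_1,e_3\rangle$, either choice of $G_3$ gives, by (8),
$$
\Big\|G(T)-\int_0^Tf\,dt\Big\|_2^2\le C(\sigma_a^2+\rho_*m_1)T\le CNT .
$$
By (2), $\int_0^Tf\,dt=V(T)-V(0)-gT$. The projection does not increase the distance to $g$, so the mean-square bound follows.

By part 3) of Lemma 1, both integrals in (8) are $o(T)$ almost surely. So are the output martingales. Hence $\hat g(T)\to g$. ∎

The proof uses no independence between motion and noise. It also involves no linearization and no exceptional set of initial attitudes.

**Remark 1.** If the gyroscope covariance $q_\Omega(t)$ is deterministic, the rate $O(1/T)$ needs no prior noise bounds. Take
$$
k_1=k_2=k(t)=1+8\operatorname*{ess\,sup}_{s\le t}{\rm Tr}\{q_\Omega(s)\},
$$
which is determined by the quadratic variation of $\Theta$. This gain is deterministic, bounded and nondecreasing. Part 1) of Lemma 1 holds with $\sup k$ in place of $k$. The identity in (6) becomes $\int(\alpha-s)dt=\int d\mathcal M/k-\int d\alpha/k$, and integration by parts bounds the last term by $2\sqrt m$ in $L^2$. The rest of the proof gives $O(1/T)$, with a constant that need not be optimal.

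### A. Position and Velocity with Unknown Gravity

**Corollary 1.** Under Assumptions 1–3, run two copies of the known-gravity observer of [1], with gains $k_v,k_a>0$, from the same state and on the same smoothed measurements. Give one copy $g$ and the other $\hat g(t)$ from (7). Their position and velocity estimates differ by $\Delta P,\Delta V$ with
$$
\mathbb E\big(|\Delta P(t)|^2+|\Delta V(t)|^2\big)=O(1/t).
$$

*Proof.* The attitude correction $w_\Omega$ of [1] does not depend on gravity. Subtracting the two copies gives
$$
\Delta\dot P=-w_\Omega\times\Delta P+\Delta V-k_v\Delta P,\qquad
\Delta\dot V=-w_\Omega\times\Delta V-k_a\Delta P+\hat g-g .
$$
In the frame rotating at $-w_\Omega$, this system is time-invariant with the Hurwitz polynomial $s^2+k_vs+k_a$. So $|\Delta P|+|\Delta V|$ is bounded pathwise by a fixed decaying exponential convolved with $|\hat g-g|$. Minkowski's inequality and Theorem 1 finish the proof. ∎

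## IV. Optimality of the Observer

**Theorem 2.** For every $T>0$ and every estimator, there is a Gaussian scenario with $P\equiv p_c$ and $|g|=F$ in which
$$
\mathbb E|\hat g-g|^2\ge c\min\{F^2,N/T\}.
$$
Consequently, for all $T\ge\bar V^2/N$,
$$
c\min\{F^2,N/T\}\le\mathcal R(T)\le C\min\{F^2,N/T\}.
$$

The proof lets the vehicle make random half-turns, slowly enough that the gyroscope cannot identify them with certainty.

### A. Random Half-Turns

Measure time in units of $\sigma_\Omega^{-2}$, so that the horizon is $T'=\sigma_\Omega^2T$. Scale all noises to unit intensity, and put
$$
x_0=\frac F{\sigma_a\sigma_\Omega},\qquad x_j=\frac1{\sigma_\Omega\sqrt{\rho_j}}\quad(j=1,2,3).
$$
Then $x_1\ge x_2\ge x_3\ge0$. When $P\equiv p_c$, we have $a=-R^\top g$, and the informative data are
$$
d\Theta=\Omega\,dt+dB,\qquad dY_j=R^\top v_j\,dt+dB_j\quad(j=0,\dots,3). \tag{9}
$$
Here $v_0=-x_0g/F$, $v_j=x_je_j$ for $j\ge1$, and the noises are independent standard Brownian motions. If $\lambda_3=0$, then $Y_3$ is an added channel of pure noise.

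Consider (9) for a general matrix $v=(v_0,\dots,v_3)\in\mathbb R^{3\times4}$, with rows $r_1,r_2,r_3$. Let $\mathcal B$ be the set of such matrices whose columns have norm at most one.

For a subgroup $\Gamma\subset\mathcal K$, draw $\gamma_0,\gamma_1,\dots$ independently and uniformly from $\Gamma$. On $[i-1,i]$, let $R=\gamma_i$ if $\gamma_{i-1}=\gamma_i$. If $\gamma_{i-1}^{-1}\gamma_i=H_j$, let
$$
R(t)=\gamma_{i-1}\exp\big((t-i+1)\pi[e_j]_\times\big).
$$

Write $\mathbb P_v$ for the resulting data law. Let $D_t(v)$ be the posterior mean of the drift of (9), given by Bayes' formula as a function of $v$ and the data up to $t$. Multiplying all $\gamma_i$ on the left by $H\in\Gamma$ preserves both their law and $\Omega$. Therefore
$$
D_t(Hv)=D_t(v),\qquad H\in\Gamma. \tag{10}
$$

**Lemma 2.** Let $v,v^\circ\in\mathcal B$ and $t>0$. All partial derivatives in $v$ of order at most three of $D_t(v)$, and of the posterior mean of $R(t)$, have $L^2(\mathbb P_{v^\circ})$ norm at most $C$.

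The proof is in the Appendix. The bound is uniform in $t$.

**Lemma 3.** Let $v,v^\circ\in\mathcal B$. Obtain $v'$ from $v$ by changing the sign of one entry $p$, and let $\Delta$ be the $L^2(\mathbb P_{v^\circ})$ norm of $D_t(v)-D_t(v')$.

1) If $\Gamma=\mathcal K$ and $p$ lies in row 3, then $\Delta\le C|p|(|\tilde r_3|+|r_1||r_2|)$, where $\tilde r_3$ is that row without $p$. The same holds with the rows permuted.
2) If $\Gamma=\{\mathbf I_3,H_j\}$ and $r_j=0$, then $\Delta\le C|p||\tilde v|$, where $\tilde v$ collects the other entries.

*Proof.* For 1), replace $r_1,r_2,\tilde r_3$ by $t_1r_1,t_2r_2,t_3\tilde r_3$. Call the resulting difference of posterior drifts $E(t_1,t_2,t_3)$. By (10) for $H_1$ and $H_2$, we have $E(t_1,0,0)=E(0,t_2,0)=0$. Hence
$$
E(1,1,1)=\int_0^1\partial_3E(1,1,t_3)\,dt_3+\int_0^1\!\!\int_0^1\partial_1\partial_2E(t_1,t_2,0)\,dt_1dt_2 .
$$
Moreover, $E$ is the integral from $-p$ to $p$ of the derivative of $D_t$ in the chosen entry. Lemma 2 and Minkowski's inequality give 1).

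For 2), $H_jv=-v$, so the difference vanishes when $\tilde v=0$. Scale $\tilde v$ by one parameter and argue in the same way. ∎

When $\Gamma=\{\mathbf I_3,H_j\}$, the body rotates only about $e_j$. The $e_j$-components of the $Y_i$ then have deterministic drifts and are independent of the other data. For arbitrary $v,v'$,
$$
{\rm KL}(\mathbb P_v\|\mathbb P_{v'})=\tfrac12T'|r_j-r_j'|^2+{\rm KL}(\mathbb P_{v^\perp}\|\mathbb P_{v'^\perp}), \tag{11}
$$
where $\perp$ sets row $j$ to zero.

### B. Proof of Theorem 2

Fix $\theta\in(0,\pi/2]$ and put $\delta=x_0\sin\theta$. We use two pairs of hypotheses, each with $|g_\pm|=F$ and $|g_+-g_-|=2F\sin\theta$.

*Pair I* has attitude $R(t)$ and $g_\pm=F(\cos\theta\,e_1\pm\sin\theta\,e_3)$. The two matrices $v^\pm$ differ in the sign of one entry of size $\delta$ in row 3.

*Pair II* has attitude $Q_\pm^\top R(t)$ and $g_\pm=FQ_\pm^\top e_2$, where $Q_\pm=\exp(\pm\theta[e_1]_\times)$. Its data follow (9) with
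$$
v^\pm=\big(-x_0e_2,\ \ x_1e_1,\ \ x_2(\cos\theta\,e_2\pm\sin\theta\,e_3),\ \ x_3(\cos\theta\,e_3\mp\sin\theta\,e_2)\big).
$$

We claim that ${\rm KL}(\mathbb P_{v^+}\|\mathbb P_{v^-})\le CT'\delta^2J$, with $J$ as follows.

| Case | Range | Pair | $\Gamma$ | $J$ |
|---|---|---|---|---|
| a | all | I | $\{\mathbf I_3\}$ | $1$ |
| b | $x_0\le x_1\le1$ | I | $\mathcal K$ | $(x_3+x_1x_2)^2$ |
| c | $x_1<x_0\le1$ | II | $\mathcal K$ | $(x_3+x_1x_2)^2$ |
| d | $x_0,x_2\le1<x_1$ | I | $\{\mathbf I_3,H_1\}$ | $x_2^2$ |
| e | $x_1\le1<x_0$ | II | $\{\mathbf I_3,H_2\}$ | $(x_3+x_1x_2)^2/x_0^2$ |
| f | $x_0,x_1>1$ | II | $\{\mathbf I_3\}$ | $x_2^2/x_0^2$ |

Cases a and f are Gaussian shifts, with divergences $2T'\delta^2$ and $2T'(x_2^2+x_3^2)\sin^2\theta$. The other cases use (F2) and Lemma 3.

In case b, $|\tilde r_3|=x_3$, $|r_1|\le2x_1$ and $|r_2|=x_2$, so part 1) applies directly.

In case c, $|r_1|=x_1$, $|r_2|\le2x_0$ and $|r_3|\le x_2\le x_0$. Change the two signs one after the other. The posterior drifts differ in $L^2$ by at most
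$$
Cx_2\sin\theta\,(x_3+x_1x_0)+Cx_3\sin\theta\,(x_0+x_1x_2)\le C\delta(x_3+x_1x_2).
$$

In case d, the first term of (11) vanishes. Part 2) applies to the second term with $|p|=\delta$ and $|\tilde v|\le2x_2$.

In case e, the first term of (11) is $2T'x_3^2\sin^2\theta$. Part 2) applies with $|p|=x_2\sin\theta$ and $|\tilde v|\le2x_1$. This proves the claim.

Now put
$$
s_*=\frac1{\sigma_\Omega^2\rho_*}=\max\Big\{x_3^2,\frac{x_1^2x_2^2}{1+x_1^2}\Big\},\qquad\text{so that}\qquad\frac N{\sigma_a^2}=1+\frac{1+x_0^2}{s_*}.
$$
If $x_1\le1$, then $(x_3+x_1x_2)^2\le6s_*$. If $x_1>1$, then $x_2^2\le2s_*$. Thus $J\le Cs_*/(1+x_0^2)$ in cases b–f. These cases omit only the range $x_0\le1<x_2$, where $s_*\ge1/2$ and case a gives the same bound. Since case a is always available, some construction always has $J\le C\sigma_a^2/N$.

Choose $\delta^2=\min\{x_0^2,\ cN/(\sigma_a^2T')\}$, with $c$ small enough that the divergence is at most $1/2$. By (F1), the error under one of the two mixtures is at least
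$$
\tfrac12F^2\sin^2\theta=\tfrac12\sigma_a^2\sigma_\Omega^2\delta^2=\tfrac12\min\{F^2,cN/T\}.
$$
Each mixture is a finite average of Gaussian scenarios, so one of these has at least this error. The upper bound on $\mathcal R(T)$ is Theorem 1. ∎

The same motions show that gravity estimation does not depend on tracking the attitude.

**Corollary 2.** Let $x_0,x_1\le1$. For every $t>0$ and every attitude estimator $\hat R$ based on the data up to $t$, even with $g$ known, some Gaussian scenario has
$$
\mathbb E\|R(t)\hat R^\top\|_{\rm I}\ge\tfrac34-C(x_0+x_1).
$$

*Proof.* Take $\Gamma=\mathcal K$. At $v=0$ the posterior mean of $R(t)$ vanishes, by left invariance and $\sum_{H\in\mathcal K}H=0$. By Lemma 2, its $L^2$ norm at the true $v$ is at most $C(x_0+x_1)$. Hence $\mathbb E\,{\rm Tr}\{R(t)\hat R^\top\}\le C(x_0+x_1)$. ∎

A uniformly random guess achieves $3/4$. Theorem 1 nevertheless applies to these same scenarios.

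## V. Error Floor of Separated Observers

**Definition 1.** A gravity estimator is *separated* if $\hat g=\hat R\hat g_B$, where $\hat R\in\mathbb{SO}(3)$ is a function of $\Theta$ and the centered readings $y_i-\bar y$, and $\hat g_B\in\mathbb R^3$ is a function of $\Theta$, $A$ and $\bar y$. Both functions may use the entire record.

The unknown-gravity observer of [1], with equal landmark weights, is separated. Its attitude and covariance adaptation use only the gyroscope and the centered readings. In the variables $\hat R^\top(\hat P-p_c)$, $\hat R^\top\hat V$ and $\hat R^\top\hat g$, the correction $w_\Omega$ cancels. What remains is a linear system driven by the IMU and the mean reading. Applying a common linear smoothing to the noisy landmark readings preserves this structure.

**Theorem 3.** For every $T>0$ and every separated estimator, the supremum of $\mathbb E|\hat g-g|^2$ over Gaussian scenarios is at least
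$$
cF^2\exp\big(-32/(\rho_2\sigma_\Omega^2)\big).
$$

The size of this floor is not claimed to be sharp. It is independent of $T$, so no choice of gains or adaptation law makes the worst-case error tend to zero.

*Proof.* Use the time unit of Section IV and observe $L=\lceil T'\rceil$ unit intervals. Let $P\equiv p_c$, $g_\pm=\pm Fe_2$ and $R=\exp(\phi[e_1]_\times)$. Take $\phi(0)=\pi\nu_0$ and $\dot\phi=\pi\nu_i$ on $(i-1,i)$. The $\nu_i$ are independent, $\nu_0$ is uniform on $\{0,1\}$, and $\mathbb P(\nu_i=l)\propto e^{-l^2}$ on $\mathbb Z$ for $i\ge1$.

Put $U=F\hat R^\top e_2$. The two errors are $\mathbb E_\pm|\hat g_B\mp U|^2$. Let $\mathcal E$ be the larger one, which we may assume finite.

*Step 1: two bounds on $\mathcal E$.* The law of $(\Theta,\nu,U)$ is the same under both hypotheses. So is the law of $(\Theta,\hat g_B)$, because changing $\nu_0$ reverses the specific force and preserves $\Omega$. Conditioning on $\Theta$ and using the parallelogram identity gives the first inequality below. The second holds because $U$ and $\hat g_B$ are independent given $(\Theta,\nu)$:
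$$
\mathcal E\ge\mathbb E\big|\mathbb E[U\mid\Theta]\big|^2,\qquad\mathcal E\ge\mathbb E\,{\rm Var}(U\mid\Theta,\nu). \tag{12}
$$

*Step 2: the hidden signs.* Condition on $\Theta$ in this step and the next. The $\nu_i$ remain independent, and each $\nu_i$ with $i\ge1$ is a discrete Gaussian of fixed width and some center. Its odds of being even are a positive, continuous, periodic function of that center.

The signs $\epsilon_i=(-1)^{\nu_0+\dots+\nu_i}$ therefore have a law proportional to $\exp(\sum_iJ_i\epsilon_{i-1}\epsilon_i)$, with $|J_i|\le\bar J$ for an absolute $\bar J$. Given the other signs, the mean of $\epsilon_i$ is $\tanh(J_i\epsilon_{i-1}+J_{i+1}\epsilon_{i+1})$, with missing couplings set to zero. Its two coefficients in (F3) sum to $\tanh(|J_i|+|J_{i+1}|)$.

Thus (F3) holds for $\epsilon$ with $\kappa=\tanh2\bar J$. Given $\epsilon$, it holds for $(\nu_1,\dots,\nu_L)$ with $\kappa=0$.

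*Step 3: a variance comparison.* Let $\zeta$ be either of these two families, with conditioning on $\epsilon$ understood in the second case. Let $Z_i$ be the increments of the centered readings on $[i-1,i]$. Given $\zeta$, the $Z_i$ are independent. Changing $\zeta_i$ affects at most the laws of $Z_i$ and $Z_{i+1}$, where indices outside $1,\dots,L$ are omitted.

Any two possible laws of one $Z_i$ are mixtures of Gaussian shifts at squared distance at most $4(x_2^2+x_3^2)\le8x_2^2$. By joint convexity, changing $\zeta_i$ has $\chi^2$-divergence at most $K=e^{16x_2^2}$.

Put $\Phi(\zeta)=\mathbb E[U\mid\zeta]$. The likelihood ratio of this change depends only on $Z_i,Z_{i+1}$. For $\zeta'$ differing from $\zeta$ only at $i$, Cauchy–Schwarz gives
$$
|\Phi(\zeta')-\Phi(\zeta)|^2\le K\,{\rm Var}\big(\mathbb E[U\mid\zeta,Z_i,Z_{i+1}]\ \big|\ \zeta\big).
$$
By Bessel's inequality, applied separately to even and odd $i$, the variances on the right sum to at most $2{\rm Var}(U\mid\zeta)$. Hence (F3) gives ${\rm Var}\,\Phi\le CK\,\mathbb E{\rm Var}(U\mid\zeta)$. The law of total variance then gives ${\rm Var}\,U\le CK\,\mathbb E{\rm Var}(U\mid\zeta)$.

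Apply this to both families and average over $\Theta$:
$$
\mathbb E\,{\rm Var}(U\mid\Theta)\le CK^2\,\mathbb E\,{\rm Var}(U\mid\Theta,\nu).
$$
Since $|U|=F$, (12) yields $F^2\le(1+CK^2)\mathcal E$. Finally, $x_2^2=1/(\rho_2\sigma_\Omega^2)$. ∎

## VI. Bounded Gyroscope Disturbances

Replace the gyroscope model by
$$
d\Theta=(\Omega+b)\,dt+dW_\Omega,\qquad|b(t)|\le\beta,
$$
where $b$ is an unknown measurable function. Let $\mathcal R_\beta(T)$ be the minimax error over scenarios in which the motion and $b$ are deterministic. In this section $\sigma_\Omega=0$ is allowed.

**Theorem 4.** Let $\beta,\bar V>0$. For every non-collinear landmark set,
$$
\liminf_{T\to\infty}T^{2/3}\mathcal R_\beta(T)\ge c(\beta F\sigma_a^2\rho_2)^{2/3}.
$$
If the landmarks are not coplanar, then
$$
\limsup_{T\to\infty}T^{2/3}\mathcal R_\beta(T)\le C(\beta F\sigma_a^2\rho_3)^{2/3}.
$$
The same bounds hold for a vehicle with $|\Omega|\le\beta$ and no gyroscope.

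*Proof of the upper bound.* Use (7) with $dG_3=\langle\xi_1,dz_3\rangle$ and
$$
k_1=k=\big(\beta^2F^2T/(\rho_3\sigma_a^2)\big)^{1/3}.
$$
Equation (5) acquires the term $-(Rb)\times\alpha\,dt$, which does not change $|\alpha|$. For large $T$, the proof of Lemma 1 therefore gives $\mathbb E|\alpha|^2\le Ck\sigma_a^2$. It also bounds the expected trace of the covariance density of $\mathcal M$ by $Ck^2\sigma_a^2$.

The transition matrix $\Psi(t,s)$ of the modified equation is deterministic, with norm $e^{-k(t-s)}$. Thus
$$
\alpha(t)=\bar\alpha(t)+\int_0^t\Psi(t,s)\,d\mathcal M(s),\qquad|\bar\alpha|\le F.
$$
The identity in (6) acquires the term $-k^{-1}\int_0^T(Rb)\times\alpha\,dt$. The contribution of $\bar\alpha$ is at most $\beta FT/k$. By stochastic Fubini, the rest is an integral against $d\mathcal M$ with deterministic kernel of norm at most $\beta/k^2$. Its $L^2$ norm is $O(\sqrt T)$.

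Including the output martingales as in Theorem 1,
$$
\|\hat g-g\|_2\le\frac{\beta F}k+C\sqrt{\frac{\rho_3\sigma_a^2k}T}+O(T^{-1/2}),
$$
uniformly over scenarios. This is the claimed bound. Without a gyroscope, take $\Theta=0$ and $b=-\Omega$.

*Proof of the lower bound.* Take independent Brownian noises with covariances equal to the bounds. Divide time into blocks of length $h$, each with an independent fair sign $\chi$. In local time $t\in[0,h]$, define
$$
\psi=\sin\big(4\pi|t/h-\tfrac12|\big),\quad\varepsilon=\frac{\beta h}{4\pi},\quad\phi=\varepsilon\psi,\quad\delta=\frac Fh\int_0^h\psi\sin\phi\,dt .
$$
As $h\to0$, $\delta\sim F\varepsilon/2$. Consider the hypotheses
$$
R=\exp(\chi\phi[e_1]_\times),\qquad a=\pm\chi F\psi\,e_2,\qquad g_\pm=\mp\delta e_3,\qquad b=-\Omega .
$$
Here $|\Omega|\le\beta$, and the gyroscope output is pure noise.

Starting from rest at $p_c$, the position is $P-p_c=\pm(\chi q_2e_2+q_3e_3)$, where
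$$
\ddot q_2=F\psi\cos\phi,\qquad\ddot q_3=F\psi\sin\phi-\delta .
$$
Both accelerations have zero mean and are symmetric about $h/2$. Position, velocity and attitude therefore return to their initial values at the end of the block. Also $|q_2|\le Fh^2$, $|q_3|\le F\varepsilon h^2$ and $|V|=O(h)$. The motion is admissible for small $h$, and different blocks give independent data.

Scale the noises to unit intensity. The drift in one block has the form $d_0+\chi d_1\pm\chi d_2\pm d_3$, where $d_0$ is known and:

- $d_1$ consists of the $\sin\phi$ terms of $z_2,z_3$;
- $d_2$ consists of the accelerometer signal and the $e_2$-component of $\bar y$, the latter proportional to $q_2\cos\phi+q_3\sin\phi$;
- $d_3$ is the $e_3$-component of $\bar y$, proportional to $q_3\cos\phi-q_2\sin\phi$.

The vectors $d_1,d_2,d_3$ occupy different coordinates. Their $L^2[0,h]$ norms $\ell_1,\ell_2,\ell_3$ satisfy
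$$
\ell_1^2\le2\varepsilon^2h/\rho_2,\qquad\ell_2^2\le F^2h/\sigma_a^2+O(h^5),\qquad\ell_3^2=O(h^7).
$$

Subtract $d_0$ and project the data onto $d_1/\ell_1$ and $d_2/\ell_2$. Relative to the standard Gaussian law of $(X_1,X_2)$, the two mixtures have densities
$$
e^{-(\ell_1^2+\ell_2^2)/2}\cosh(\ell_1X_1\pm\ell_2X_2).
$$
For $\ell_1,\ell_2\le1$, both densities are at least $e^{-1}$, and they differ by at most $2|\sinh(\ell_1X_1)\sinh(\ell_2X_2)|$. Their $\chi^2$-divergence, and hence their KL divergence, is at most $C\ell_1^2\ell_2^2$. The shift $\pm d_3$ adds $2\ell_3^2$.

Summing over blocks,
$$
{\rm KL}\le\Big\lceil\frac Th\Big\rceil\Big(\frac{C\beta^2F^2h^4}{\rho_2\sigma_a^2}+O(h^7)\Big).
$$
For $h=c\big(\rho_2\sigma_a^2/(\beta^2F^2T)\big)^{1/3}$, with $c$ small and $T$ large, this is at most $1/2$. By (F1), $\mathcal R_\beta(T)\ge\delta^2/2$, which is the claim. The construction applies unchanged without a gyroscope. ∎

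Without noise, three landmarks determine the attitude and the gyroscope is redundant. With noise, the rate $1/T$ is impossible without a gyroscope. An unbiased gyroscope of any finite noise level restores it.

## VII. Conclusion

For unbiased sensors and $T\ge\bar V^2/N$, the minimax error of gravity estimation is (1) up to absolute constants. A nine-state observer attains it without estimating attitude, and its output can replace known gravity in the observer of [1] at a vanishing cost. Separated observers have a positive worst-case floor. A bounded gyroscope disturbance rules out the rate $1/T$, and the rate $T^{-2/3}$ is sharp for open-loop motion among non-coplanar landmarks. The sharp rate under such a disturbance for coplanar landmarks, or under feedback, is not determined here.

## Appendix: Proof of Lemma 2

The argument follows the use of posterior cumulants for hidden Markov likelihoods in [19].

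Let $L=\lceil t\rceil$. Both $R(t)$ and $\Omega(t)$ are bounded functions of $(\gamma_{L-1},\gamma_L)$, taking $\Omega$ left-continuous. The drift in (9) is affine in $v$. By the product rule, it suffices to treat the posterior mean of a function $\varphi(\gamma_{L-1},\gamma_L)$ with $|\varphi|\le1$.

The posterior law of $(\gamma_0,\dots,\gamma_L)$ is proportional to $\exp\sum_{i=1}^L\Lambda_i(v;\gamma_{i-1},\gamma_i)$, where
$$
\Lambda_i=\int_{i-1}^{\min\{i,t\}}\Big(\langle\Omega,d\Theta\rangle-\tfrac12|\Omega|^2ds+\sum_j\langle R^\top v_j,dY_j\rangle\Big)
$$
is evaluated along the arc from $\gamma_{i-1}$ to $\gamma_i$. The terms $|R^\top v_j|^2=|v_j|^2$ cancel on normalization.

Each $\Lambda_i$ is affine in $v$. Under $\mathbb P_{v^\circ}$, each of its coefficients is a bounded quantity plus a Gaussian integral of the noise on that interval, with variance at most $\pi^2$. There are at most sixteen arcs. Hence there are independent variables $K_i\ge1$, with $\mathbb EK_i^6\le C$, that bound $|\Lambda_i|$ and its first derivatives for all arcs and all $v\in\mathcal B$.

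Given the data, $(\gamma_i)$ is a Markov chain. Its $i$th transition probability is proportional to $e^{\Lambda_i(v;\gamma,\gamma')}w_i(\gamma')$ for a positive function $w_i$. It is therefore at least $e^{-2K_i}w_i(\gamma')/\sum_{\gamma''}w_i(\gamma'')$, whatever $\gamma$ is.

By coupling, for $l<l'$ the joint law of $(\gamma_i)_{i\le l}$ and $(\gamma_i)_{i\ge l'-1}$ differs from the product of its marginals, in total variation, by at most
$$
\omega_{l,l'}=\prod_{l<i<l'}(1-e^{-2K_i}).
$$
Jensen's inequality gives $\mathbb E(1-e^{-2K_i})^2\le1-e^{-2\mathbb EK_i}$. So $\|\omega_{l,l'}\|_2\le q^{\,l'-l-1}$ for an absolute $q\in(0,1)$.

A derivative of order $r\in\{1,2,3\}$ of the posterior mean of $\varphi$ is the sum, over $i_1,\dots,i_r\in\{1,\dots,L\}$, of the posterior joint cumulants of
$$
\varphi,\ \partial_1\Lambda_{i_1},\ \dots,\ \partial_r\Lambda_{i_r},
$$
where $\partial_1,\dots,\partial_r$ are the chosen partial derivatives. Each cumulant is at most $C\prod_jK_{i_j}$ in absolute value.

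Suppose the smallest index is $L-d$ with $d\ge1$. Among the ordered values of $i_1,\dots,i_r,L$, two consecutive ones $l<l'$ satisfy $l'-l\ge d/r$. A joint cumulant vanishes when its arguments split into two independent groups. Expanding it in mixed moments therefore improves the bound to $C\omega_{l,l'}\prod_jK_{i_j}$.

No $i_j$ lies strictly between $l$ and $l'$, so $\omega_{l,l'}$ is independent of $\prod_jK_{i_j}$. The cumulant thus has $L^2$ norm at most $Cq^{d/3-1}$. At most $(d+1)^3$ tuples correspond to each $d$, and $\sum_{d\ge0}(d+1)^3q^{d/3-1}\le C$. ∎

## References

[1] H. A. Hashim, "GPS-denied navigation: Attitude, position, linear velocity, and gravity estimation with nonlinear stochastic observer," *Proc. American Control Conference*, 2021. arXiv:2104.09920.

[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, 2017.

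[3] M. Wang and A. Tayebi, "Hybrid nonlinear observers for inertial navigation using landmark measurements," arXiv:1906.04689.

[4] M. Wang and A. Tayebi, "Nonlinear state estimation for inertial navigation systems with intermittent measurements," arXiv:2005.03765.

[5] R. Nemiroff, K. Chen, and B. T. Lopez, "Joint on-manifold gravity and accelerometer intrinsics estimation for inertially aligned mapping," arXiv:2303.03505.

[6] S. Bonnabel and A. Barrau, "An intrinsic Cramér–Rao bound on SO(3) for (dynamic) attitude filtering," arXiv:1503.04701.

[7] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Applied Mathematics*, vol. 51, 1991.

[8] P. Batista, C. Silvestre, and P. Oliveira, "Sensor-based globally asymptotically stable filters for attitude estimation: Analysis, design, and performance evaluation," *IEEE Trans. Automatic Control*, vol. 57, 2012.

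[9] D. Laidig and T. Seel, "VQF: Highly accurate IMU orientation estimation with bias estimation and magnetic disturbance rejection," *Information Fusion*, vol. 91, 2023.

[10] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multi-reference alignment," arXiv:1707.00943.

[11] A. S. Bandeira, P. Rigollet, and J. Weed, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546.

[12] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe, "Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment," arXiv:2510.17775.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Applied Mathematics*, vol. 28, 1975.

[14] P. G. Savage, "Strapdown inertial navigation integration algorithm design, Part 2: Velocity and position algorithms," *J. Guidance, Control, and Dynamics*, vol. 21, 1998.

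[15] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electronic J. Statistics*, vol. 3, 2009.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[18] L. Wu, "Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition," *Annals of Probability*, vol. 34, pp. 1960–1989, 2006.

[19] P. J. Bickel, Y. Ritov, and T. Rydén, "Hidden Markov model likelihoods and their derivatives behave like i.i.d. ones," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 38, 2002.
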